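# A Late Phase Transition in (2d+2)-Point Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Preface

Schwartz proved that the triangular bi-pyramid minimizes the Riesz $s$-energy of five points on the sphere until $s=15.048\ldots$, where a square pyramid takes over. We show that in higher dimensions a fixed configuration can win on an arbitrarily long interval of exponents and still lose in the end.

The example is the diplo-simplex, the union of a regular simplex in $\mathbf R^d$ and its negative. For all sufficiently large $d$, and for $s\ge4d$, we prove that it is a global minimizer exactly when $s\le s_d$. Here $s_d\sim d\log d$ is the root of an explicit equation. Unlike the five point transition, this one is continuous. We also find the limiting distribution of inner products in the new phase, at $s=s_d+\theta d$ with $\theta>0$ fixed and $d\to\infty$.

The proofs use no computer. We do not estimate how large $d$ must be, and we prove nothing about $s<4d$.

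## 1 Introduction

### 1.1 The Energy Minimization Problem

The energy of a finite configuration on the unit sphere of $\mathbf R^d$ is the sum of a potential over the distances between its points. We consider the potentials
$$R_s(r)=r^{-s}\quad(s>0),\qquad G_k(r)=(4-r^2)^k.$$
Isometric configurations are regarded as equal.

The sharp configurations of Cohn and Kumar [CK] minimize all these energies at once. The triangular bi-pyramid gets part of the way. Building on Tumanov [T], Schwartz [S1], [S2] showed that it minimizes $G_k$ for $k\le6$ but not for $k=7$, and that it minimizes $R_s$ up to $s=15.048\ldots$ and no further. At that exponent the minimizer jumps. For eight points in $\mathbf R^3$ there is no such change: the minimizer is a square antiprism for every $s$ [KLT].

How far can a theorem like Schwartz's be pushed? Is there a limit to how long one configuration can win, if it eventually loses? Must the loss be a jump? We answer no to both questions.

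Let $D$ be the *diplo-simplex*. It has $2d+2$ points, and its inner products are $-1$ and $\pm1/d$. Ballinger, Blekherman, Cohn, Giansiracusa, Kelly and Schürmann [BBCGKS] conjectured from experiments that $D$ minimizes $R_{d-2}$ for $d\ge6$. That exponent is outside our range. They also showed that $D$ is not a locally optimal spherical code, so it must lose for large $s$. For $d=4$, Zhong, Kashima, Li and Mao [ZKLM] proved that $D$ minimizes $G_3+\epsilon G_k$ when $k\ge14$ and $\epsilon>0$ is small enough.

### 1.2 Main Results

For $d\ge4$, let $s_d=2q-2$, where $q$ is the unique positive solution of
$$\Big(\frac{d+1}{d-1}\Big)^q-\Big(\frac{d+1}{2d}\Big)^q=q.$$
We will see that
$$s_d=d\,\big(\log d+\log\log d-\log2+o(1)\big).$$
Minimizers are always taken among all configurations of $2d+2$ points on the unit sphere of $\mathbf R^d$. There is a constant $d_0$ for which the first three theorems hold.

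**Theorem 1.1 (Main).** *Let $d\ge d_0$ and $s\ge4d$. If $s\le s_d$, then $D$ is the unique minimizer for $R_s$. If $s>s_d$, then $D$ is not even a local minimizer.*

**Theorem 1.2.** *Let $d\ge d_0$ and $k\ge2d$. If*
$$\Big(\frac{d+1}{d-1}\Big)^{k-2}\le k-1,$$
*then $D$ is the unique minimizer for $G_k$. Otherwise $D$ is not a local minimizer.*

So the six consecutive values of $k$ enjoyed by the bi-pyramid can be replaced by about $\frac12d\log d$ of them.

**Theorem 1.3 (Continuity).** *Fix $d\ge d_0$. As $s$ decreases to $s_d$, the minimizers for $R_s$ converge to $D$. For $s>s_d$ close to $s_d$, the energy of $D$ exceeds the minimum by an amount between two positive multiples of $(s-s_d)^2$.*

Thus the minimal energy is differentiable at $s_d$, but not twice. Past the transition, the edges of the two simplices split into long ones and short ones.

**Theorem 1.4 (New Phase).** *Fix $\theta>0$, and let $y$ be the positive solution of $\sinh y=e^\theta y$. For each $d$ choose any minimizer for $R_s$, where $s=s_d+\theta d$. As $d\to\infty$, its inner products equal*
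$$\frac1d+\frac{o(1)}s,\qquad-\frac1d+\frac{2y+o(1)}s,\qquad-\frac1d-\frac{2y+o(1)}s$$
*for proportions of the pairs tending to $\frac12,\frac14,\frac14$ respectively.*

### 1.3 Ideas in the Proof

Call a configuration a *competitor* if its energy is at most that of $D$. We first show that a competitor consists of nearly antipodal pairs. If some point had no partner, projecting along it would crowd the other points into one dimension fewer at negligible cost. This leads to a contradiction.

Next we subtract a multiple of the squared inner product from the potential, and bound what remains from below. At the transition the dangerous quadratic term cancels exactly, and a positive quartic term decides the matter.

Under-approximation of potentials goes back to Yudin [Y] and is central in [CK] and [S1]. Lemma 4.1 is a variant of a theorem of Balla [B], and like it rests on the trace of the cube of a nonnegative matrix. Testing a Gram matrix against its linear dependencies, as in Lemma 3.1, is an idea used by Bukh and Cox [BC].

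## 2 Outline of the Proof

### 2.1 The Potentials

Throughout, $d$ is large, $n=d+1$, $\alpha=1/d$ and $\kappa=n/d$. The letters $c,C$ denote positive constants, absolute unless we say otherwise. We write $t_\pm=\max(\pm t,0)$, and we apply this to vectors and matrices entrywise. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{op}$.

In terms of the inner product $t$, our potentials are positive multiples of
$$f(t)=(1-t)^{-u}\quad(u=s/2)\qquad\text{or}\qquad f(t)=(1+t)^u\quad(u=k).$$
Let $E$ be the energy for $f$. We assume $u\ge2d$ and put $\lambda=u/d$. The function $f$ and its first five derivatives are nonnegative. Define
$$F=f'(\alpha),\qquad B=f''(-\alpha),\qquad \rho=\frac{f'(\alpha)-f'(-1)}{(1+\alpha)B}.$$
Note that $\rho B\le F$. The transition will occur at $\rho=1$.

The *working range* is $2d\le u\le d\log d$. Uniformly in this range, $f'(-1/2)=o(F)$ and
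$$f^{(j)}(t)=(1+o(1))\,u^je^{ut}\qquad(|t|\le2\alpha,\ 0\le j\le4).\tag{1}$$
Hence
$$\rho=(1+o(1))F/B=(1+o(1))e^{2\lambda}/u.\tag{2}$$

For the two potentials, respectively,
$$\rho=\int_{\log\frac{d+1}{2d}}^{\log\frac{d+1}{d-1}}e^{(u+1)x}\,dx,\qquad \rho=\frac1{u-1}\Big(\frac{d+1}{d-1}\Big)^{u-2}.$$
Both expressions are convex in $u$. By (2), $\rho<1$ at $u=2d$ and $\rho>1$ at $u=d\log d$. So there is a number $u_d$ inside the working range such that, for $u\ge2d$, we have $\rho\le1$ exactly when $u\le u_d$. Moreover $d\rho/du>0$ at $u_d$.

The integral is less than $1$ at $u=-1$ when $d\ge4$. This shows that $q$ is unique and that $s_d=2u_d$ in the Riesz case. At $u_d$, equation (2) reads $2\lambda=\log d+\log\lambda+o(1)$, which gives the asymptotic formula for $s_d$.

### 2.2 Paired Configurations

Suppose that a configuration has been divided into pairs. Write the $i$th pair as $w_i\pm v_i$, and set
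$$\omega_i=|w_i|^2,\quad \Omega=\sum\omega_i,\quad V_{ij}=v_i\cdot v_j,\quad W_{ij}=w_i\cdot w_j,\quad A_{ij}=v_i\cdot w_j.$$
Then $A_{ii}=0$ and $V_{ii}=1-\omega_i$. The inner product within the $i$th pair is $-1+2\omega_i$.

For $i\ne j$, the four inner products between pairs $i$ and $j$ are
$$W_{ij}+V_{ij}\pm(A_{ij}+A_{ji}),\qquad W_{ij}-V_{ij}\pm(A_{ij}-A_{ji}).$$
Label them so that $t_1\ge t_2$ is the couple with mean $T_{ij}=W_{ij}+|V_{ij}|$, and $t_3\ge t_4$ is the other couple. Their deviations from the values in $D$ are
$$z_1=t_1-\alpha,\quad z_2=t_2-\alpha,\quad z_3=t_3+\alpha,\quad z_4=t_4+\alpha.$$
Put $p_{ij}=\max(0,z_1,z_3)$. Directly from the definitions,
$$z_1+z_2+z_3+z_4=4W_{ij},\qquad W_{ij}\le p_{ij},\qquad |A_{ji}|\le\frac{z_1+z_3}2-W_{ij}\le p_{ij}+|W_{ij}|.\tag{3}$$
Sums such as $\sum p^2$ run over ordered pairs $i\ne j$.

### 2.3 The Four Ingredients

**Theorem 2.1 (Energy).** *In the working range, every paired configuration $X$ of $2n$ points with inner products at most $1/2$ satisfies*
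$$E(X)-E(D)\ge\frac{Bu^2}{100}\sum p^4-(\rho-1)_+B\sum p^2-CdF\sum\omega_i^2.$$

The next two results control the last term.

**Theorem 2.2 (Pairing).** *In the working range, every competitor has inner products at most $1/2$, and it has a pairing with $\sum\omega_i^2\le C/d$.*

**Lemma 2.3 (Rigidity).** *Suppose a paired configuration of $2n$ points has $\sum p^2\le10^{-4}$ and $\|W\|\le10^{-2}$. Then $\omega_i\le5\sum_{j\ne i}p_{ij}^2$ for every $i$. If all $p_{ij}$ vanish, the configuration is $D$.*

The last ingredient supplies the configurations that beat $D$.

**Lemma 2.4 (Splitting).**

1. *For fixed $d$ there are configurations $X_\epsilon\to D$ such that, locally uniformly in $u\ge2d$,*
$$E(X_\epsilon)-E(D)=\tfrac12B(1-\rho)\epsilon^2+O(\epsilon^4).$$
2. *Fix $\theta,y>0$, and let $u=u_d+\theta d/2$. Put $\phi(y)=\cosh y-1-e^\theta y^2/2$. As $d\to\infty$, there are configurations $X$ with*
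$$E(X)-E(D)=\frac{Bd^2}{u^2}\big(\phi(y)+o(1)\big).$$

We prove the Energy Theorem in §3, the Pairing Theorem and the Rigidity Lemma in §4, and the Splitting Lemma in §5. We assemble them in §6.

## 3 Under-Approximation

### 3.1 Linear Dependencies

**Lemma 3.1.** *In any paired configuration, if $\sum a_iv_i=0$ and $\sum a_i^2=1$, then*
$$\sum_{i\ne j}|a_ia_j|\,T_{ij}\ge1-2\sum a_i^2\omega_i.\tag{4}$$
*If there are $n$ pairs, then*
$$\sum(T_+^2-\alpha^2)\ge-4\alpha\Omega-4\sum\omega_i^2.\tag{5}$$

**Proof:** Expanding $|\sum a_iv_i|^2=0$ gives
$$\sum_{i\ne j}|a_ia_jV_{ij}|\ge1-\sum a_i^2\omega_i.$$
Expanding $\big|\sum|a_i|w_i\big|^2\ge0$ gives
$$\sum_{i\ne j}|a_ia_j|W_{ij}\ge-\sum a_i^2\omega_i.$$
These add up to (4).

With $n=d+1$ pairs, a dependency exists. Write $a_i^2=1/n+e_i$, so that $\sum e_i=0$. Sum the inequality $T_+^2\ge2\kappa|a_ia_j|T-\kappa^2a_i^2a_j^2$ over $i\ne j$, and use $\kappa^2(1-1/n)=\kappa$. The result is
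$$\sum T_+^2\ge\kappa-4\alpha\Omega-4\kappa\sum e_i\omega_i+\kappa^2\sum e_i^2\ge\kappa-4\alpha\Omega-4\sum\omega_i^2.$$
Finally, $nd\alpha^2=\kappa$. ♠

### 3.2 Two Estimates in One Variable

For the rest of §3, $u$ lies in the working range. Define
$$\gamma=\frac{f'(\alpha)-f'(-\alpha)}{2\alpha},\qquad h(t)=f(t)-f(\alpha)-f'(-\alpha)(t-\alpha)-\gamma(t_+^2-\alpha^2).$$
By (1), $\gamma=(1+o(1))d^2\lambda\sinh\lambda$ and $dF/4\le\gamma\le dF/2$.

**Lemma 3.2.** *We have $h(t)\ge c\,dF(t_+-\alpha)^2$ for all $t$, and $h(t)\ge Bu^2(t-\alpha)^4/25$ for $t\ge\alpha$.*

**Proof:** On $[-1,0]$ the function $h$ is convex, with its minimum at $-\alpha$. Both potentials satisfy $f(\alpha)\le(1+\alpha)\alpha F/\lambda$. Therefore
$$h(-\alpha)\ge f(-\alpha)-f(\alpha)+\frac{\alpha F}2\ge f(-\alpha)+\alpha F\Big(\frac12-\frac{1+\alpha}\lambda\Big).$$
If $\lambda\ge3$, this is at least $\alpha F/7$. If $2\le\lambda\le3$, then $\alpha F$ is bounded and the right side is at least $e^{-3}-o(1)$. In both cases $h\ge c\alpha F$ on $[-1,0]$. This is the first claim for $t\le0$.

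We have $h(\alpha)=h'(\alpha)=0$, and $h''$ is nondecreasing for $t>0$. So $h(t)/(t-\alpha)^2$ is nondecreasing for $t\ge0$, and the first claim follows from the case $t=0$.

In particular $h''(\alpha)\ge0$. Taylor's theorem now gives $h(t)\ge f^{(4)}(\alpha)(t-\alpha)^4/24$ for $t\ge\alpha$, and (1) finishes the proof. ♠

Put $\mu=\rho B/2$, so that $\mu\le F/2$. Define
$$\Phi(z)=f(-\alpha+z)-f(-\alpha)-f'(-\alpha)z,\qquad \Psi(z)=\Phi(z)-\mu z^2.$$

**Lemma 3.3.** *Suppose $-1+\alpha\le z_4\le z_3\le\frac12+\alpha$. Put $x=(z_3)_+$ and $\zeta=(z_3+z_4)_-$. Then*
$$\Psi(z_3)+\Psi(z_4)+4F\zeta^2\ge\frac{Bu^2x^4}{50}-2(\rho-1)_+Bx^2.$$

**Proof:** Let $\psi(z)=\Phi(z)-Bz^2/2$. We first show
$$\psi(z_3)+\psi(z_4)\ge B\big(u^2x^4/50-4\zeta^2\big).\tag{6}$$
If $z_3<0$, this follows from $\Phi\ge0$ and $z_3^2+z_4^2\le\zeta^2$.

Suppose instead that $z_3=x\ge0$. The function $\psi$ is nondecreasing because $f'$ is convex, and $\psi''\ge-B$. Hence
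$$\psi(z_4)\ge\psi(-x-\zeta)\ge\psi(-x)-\zeta\psi'(-x)-B\zeta^2/2.$$
Since $f^{(4)},f^{(5)}\ge0$, Taylor's theorem gives
$$\psi(x)+\psi(-x)\ge f^{(4)}(-\alpha)x^4/24,\qquad \psi'(-x)\le f'''(-\alpha)x^2/2.$$
By (1), the left side of (6) is therefore at least
$$B\big(u^2x^4/25-0.51\,ux^2\zeta-\zeta^2/2\big).$$
Now $0.51\,ux^2\zeta\le u^2x^4/50+3.5\,\zeta^2$, and (6) follows.

If $\rho\le1$, write $\Psi=(1-\rho)\Phi+\rho\psi$, and combine (6) with $\Phi(z_3)+\Phi(z_4)\ge Bu^2x^4/25$. If $\rho>1$, write $\Psi=\psi-(\rho-1)Bz^2/2$, and combine (6) with $z_3^2+z_4^2\le3x^2+2\zeta^2$. In both cases the terms in $\zeta^2$ cost at most $4\rho B\zeta^2\le4F\zeta^2$. ♠

### 3.3 Proof of the Energy Theorem

The Gram matrix of $2n$ unit vectors in $\mathbf R^d$ has trace $2n$ and rank at most $d$. So its squared norm is at least $4n^2/d$. This is Welch's bound [W], and $D$ attains it. Thus $D$ minimizes the energy for the potential $t^2$, and $E(X)-E(D)$ is at least the corresponding difference for
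$$g(t)=f(t)-\mu t^2.$$
The constant $\mu$ was chosen so that $g'(-1)=g'(\alpha)$.

Put $b=g'(-\alpha)>0$ and $\gamma'=\gamma-2\mu>0$. Then $b+2\alpha\gamma'=g'(\alpha)$. Define
$$H(t)=g(t)-g(\alpha)-b(t-\alpha)-\gamma'(t_+^2-\alpha^2).$$
By (3), the difference of the $g$-energies is exactly
$$\sum_i\big(g(-1+2\omega_i)-g(-1)\big)+2b\sum_{i\ne j}W_{ij}+\gamma'\sum_{i\ne j}\Big(\frac{(t_1)_+^2+(t_2)_+^2}2-\alpha^2\Big)$$
$$+\ \frac12\sum_{i\ne j}\big[H(t_1)+H(t_2)+\Psi(z_3)+\Psi(z_4)\big].$$

We bound the three terms on the first line.

- The first is at least $2g'(-1)\Omega-4\mu\sum\omega_i^2$, because $g''\ge-2\mu$.
- The second is at least $-2b\Omega$, because $|\sum w_i|^2\ge0$.
- The third is at least $-4\alpha\gamma'\Omega-4\gamma'\sum\omega_i^2$, by convexity and (5).

The multiples of $\Omega$ cancel. Since $\mu+\gamma'\le\gamma$, the first line is at least $-2dF\sum\omega_i^2$.

We compare the bracket on the second line with
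$$\Lambda_{ij}=\tfrac12\big(h(t_1)+h(t_2)\big)+\Psi(z_3)+\Psi(z_4)+4F\zeta^2.$$
Expanding the definitions gives $H(t)=h(t)+\mu(t-\alpha)^2$ for $t\ge0$, and $H(t)\ge h(t)-\mu t^2$ for $t<0$. From (3) and $T_{ij}\ge W_{ij}$ we get
$$\zeta\le4|W_{ij}|+2(z_1)_+,\qquad (t_1)_-\le(t_2)_-\le2|W_{ij}|+\alpha+(z_1)_+.$$
When $t<0$ we have $\alpha=|t_+-\alpha|$. So Lemma 3.2 gives
$$F\big((t_1)_-^2+(t_2)_-^2+4\zeta^2\big)\le CFW_{ij}^2+\frac Cd\big(h(t_1)+h(t_2)\big).$$
For large $d$, the bracket is therefore at least $\Lambda_{ij}-CFW_{ij}^2$.

Since $\|W\|^2\le\Omega^2\le n\sum\omega_i^2$, we conclude that
$$E(X)-E(D)\ge\frac12\sum\Lambda_{ij}-CdF\sum\omega_i^2.\tag{7}$$
Lemmas 3.2 and 3.3 give $\Lambda_{ij}\ge Bu^2p_{ij}^4/50-2(\rho-1)_+Bp_{ij}^2$. This proves the Energy Theorem. ♠

## 4 Pairing the Points

### 4.1 The Excess

In this section we allow any number $N$ of unit vectors in $\mathbf R^d$. We call $\nu=N-2d$ the *excess*. Write the Gram matrix as $\Gamma=I+P-Q$, where $P$ and $Q$ are the positive and negative parts of $\Gamma-I$. Let $P_x$ be the row of $P$ belonging to the point $x$.

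Every positive semidefinite matrix $Z$ satisfies
$$\|Z\|_{op}\le2\|Z_+\|_{op},\tag{8}$$
because $\xi^TZ\xi\le2\xi_+^TZ\xi_++2\xi_-^TZ\xi_-$.

**Lemma 4.1.** *If $\|P\|\le3$, then $\|\Gamma\|_{op}\le8$ and $\nu\le36$.*

**Proof:** The first claim follows from (8). Testing $\Gamma$ on a nonnegative Perron eigenvector of $Q$ gives $\|Q\|_{op}\le4$.

The matrix $\Gamma$ has at most $d$ nonzero eigenvalues, and each eigenvalue $\sigma$ satisfies $\sigma^2\ge4\sigma-4$. So $\|\Gamma\|^2\ge4N-4d$, and hence $\|Q\|^2\ge N+2\nu-9$.

Let $Y=\operatorname{tr}\Gamma(I+Q)^2\ge0$. The matrices $P,Q,PQ$ have trace zero, and $\operatorname{tr}Q^3\ge0$. Thus
$$Y=N-\|Q\|^2+\operatorname{tr}P(Q^2-I)-\operatorname{tr}Q^3\le9-2\nu+3\|Q^2-I\|.$$
Also $Q^2-I=(I+Q)(P-\Gamma)$ and $\|(I+Q)\Gamma\|^2\le8Y$. So $\|Q^2-I\|\le15+\sqrt{8Y}$. Altogether,
$$2\nu\le54+3\sqrt{8Y}-Y\le72.\qquad ♠$$

### 4.2 Admissible Sequences

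Let $\|P\|_*$ be the largest Euclidean norm of a set of at most $N^2/2$ entries of $P$. Then $\|P\|^2\le2\|P\|_*^2$. Consider a sequence of configurations with fixed excess and with $d\to\infty$. We call it *admissible* if
$$\limsup\|P\|_*^2<8/3,\qquad \max_x|P_x|\to0.$$
By Lemma 4.1, an admissible sequence has excess at most $36$.

**Lemma 4.2.** *In the working range, every competitor satisfies $\|P\|_*^2\le2.4$ and $\sum_x|P_x|^4\le C/d$. In particular, any sequence of such competitors with $d\to\infty$ is admissible.*

**Proof:** The sum of $f(t)$ over the off-diagonal entries of $\Gamma$ is at most
$$2E(D)\le2n^2\big(f(\alpha)+f(-\alpha)\big).$$
From $h(t_+)\ge0$ and $f(t_+)\le f(t)+1$ we get
$$\gamma(t_+^2-\alpha^2)\le f(t)+1-f(\alpha)+\alpha f'(-\alpha).$$
Sum this over the $2n^2$ largest off-diagonal entries and use (1). We find
$$\|P\|_*^2\le2+\frac{2\big(1+(1+\lambda)e^{-\lambda}\big)}{\lambda\sinh\lambda}+o(1).$$
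The fraction decreases with $\lambda$, and it is less than $0.39$ at $\lambda=2$.

Taylor's theorem gives $f(t)\ge cu^4f(\alpha)(t-\alpha)_+^4$. So the numbers $(t-\alpha)_+^4$ add up to at most $Cd^2/u^4$. Hence $\sum P_{xy}^4\le C/d^2$, and Cauchy–Schwarz in each row finishes the proof. ♠

For each point $x$, choose another point $x^*$ of the configuration minimizing $x\cdot x^*$.

**Lemma 4.3 (Projection).** *Suppose each member of an admissible sequence of excess $\nu$ has a point $x\ne-x^*$, and that*
$$\frac{|P_x|+|P_{x^*}|}{|x+x^*|}\to0.$$
*Then there is an admissible sequence of excess $\nu+1$.*

**Proof:** Delete $x$, project the other points to $x^\perp$, and normalize them. This gives $N-1$ points in dimension $d-1$, so the excess is $\nu+1$.

Put $\tau_y=x\cdot y$ and $\ell_y=\sqrt{1-\tau_y^2}$. We have $\tau_y\le|P_x|=o(1)$, and $\sum\tau_y^2\le8$ by Lemma 4.1. Two points with $\tau<-0.9$ would have inner product greater than $0.6$, which is eventually impossible. Hence $\ell_y\ge0.4$ for $y\ne x^*$. Also $\ell_{x^*}\ge|x+x^*|/2$.

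The new inner products are $(y\cdot z-\tau_y\tau_z)/(\ell_y\ell_z)$. So the new positive part satisfies
$$P'_{yz}\le\frac{P_{yz}+(\tau_y)_+|\tau_z|+|\tau_y|(\tau_z)_+}{\ell_y\ell_z}.$$
Row $y$ of the numerator has norm at most $|P_y|+4|P_x|$. By the hypothesis, $|P'_{x^*}|\to0$. It follows that all rows of $P'$ tend to zero uniformly.

Now leave out the row and column of $x^*$. The two terms involving $\tau$ contribute a matrix of norm at most $C|P_x|=o(1)$. For the remaining term, note that
$$\frac1{\ell_y\ell_z}\le1+C(\tau_y^2+\tau_z^2),\qquad \sum_{y,z}P_{yz}^2\tau_y^4\le8\max_y|P_y|^2=o(1).$$
Thus $P'$ is bounded entrywise by a submatrix of $P$ plus a matrix of norm $o(1)$. Hence $\|P'\|_*\le\|P\|_*+o(1)$. ♠

**Lemma 4.4.** *Suppose an admissible sequence has $\max_x|x+x^*|\to0$. Then $x\mapsto x^*$ is eventually a pairing, and the excess is at most $2$.*

**Proof:** We have $|x^{**}-x|=o(1)$, while distinct points have inner product at most $o(1)$. So $x^{**}=x$ eventually. This gives a pairing with $\max\omega_i\to0$.

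Suppose the excess is greater than $2$. Then there are at least $d+2$ pairs, so the $v_i$ have two orthonormal dependencies $a,a'$. By the triangle inequality in the plane,
$$\Big(\sum|a_ia_i'|\Big)^2+\Big(\sum\frac{|a_i^2-a_i'^2|}2\Big)^2\le\Big(\sum\frac{a_i^2+a_i'^2}2\Big)^2=1.$$
Replacing $a,a'$ by $(a\pm a')/\sqrt2$ exchanges the two sums on the left. So we may assume $\sum|a_ia_i'|\le1/\sqrt2$. The matrix with entries $|a_ia_j|+|a_i'a_j'|$ then has squared norm at most $3$.

Add the inequalities (4) for $a$ and $a'$, and apply Cauchy–Schwarz. This gives $\sum T_+^2\ge4/3-o(1)$. The inner products $t_1,t_2$ occupy fewer than $N^2/2$ entries of $\Gamma$, and $(t_1)_+^2+(t_2)_+^2\ge2T_+^2$. Hence $\|P\|_*^2\ge8/3-o(1)$, a contradiction. ♠

### 4.3 Proof of the Pairing Theorem

Let $\nu$ be the largest excess of any admissible sequence. By Lemmas 4.1 and 4.2, we have $2\le\nu\le36$. Every admissible sequence of excess $\nu$ eventually satisfies
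$$|x+x^*|\le C\big(|P_x|+|P_{x^*}|\big)\quad\text{for all }x,\tag{9}$$
with a constant depending on the sequence. Otherwise the Projection Lemma, applied to a subsequence, would give a larger excess. Lemma 4.4 now shows that $\nu=2$.

So (9) holds along every sequence of competitors with $d\to\infty$. One constant must serve for all competitors in all large dimensions, since otherwise we could select a sequence violating (9). By Lemma 4.4, $x\mapsto x^*$ is a pairing. For this pairing $\omega_i=|x+x^*|^2/4$, and so
$$\sum\omega_i^2\le C\sum_x|P_x|^4\le C/d.$$
The bound on the inner products also follows from Lemma 4.2. ♠

### 4.4 Proof of the Rigidity Lemma

Let $S=\sum v_iv_i^T$, a $d\times d$ matrix. Since $\|S\|=\|V\|$ and $\operatorname{tr}S=n-\Omega$, we have
$$\|S-\kappa I\|^2=\sum_{i\ne j}V_{ij}^2-\kappa+2\alpha\Omega+\sum\omega_i^2.\tag{10}$$
Now $|V_{ij}|=T_{ij}-W_{ij}\le\alpha+p_{ij}+|W_{ij}|$. So the first sum is at most $(\sqrt\kappa+0.02)^2$. Also $\alpha\Omega\le\|W\|$ and $\sum\omega_i^2\le\|W\|^2$. Thus (10) is less than $1/4$, and all eigenvalues of $S$ exceed $1/2$.

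Use (3) and the bound $(W^2)_{ii}\le\|W\|_{op}\,\omega_i$ to get
$$\frac{\omega_i}2\le w_i^TSw_i=\sum_{j\ne i}A_{ji}^2\le2\sum_{j\ne i}p_{ij}^2+0.02\,\omega_i.$$
This proves the first claim.

If all $p_{ij}$ vanish, then all $w_i$ vanish and $|V_{ij}|\le\alpha$ for $i\ne j$. By (10), $S=\kappa I$. Hence $V=\kappa(I-aa^T)$ for some unit vector $a$. The diagonal entries force $a_i^2=1/n$. After some changes of sign, the $v_i$ form a regular simplex. ♠

## 5 Splitting the Simplices

### 5.1 The Construction

Let $\Pi$ be the orthogonal projection of $\mathbf R^n$ onto $(1,\ldots,1)^\perp\cong\mathbf R^d$. Let $L$ be a symmetric circulant $n\times n$ matrix with zero diagonal, zero row sums, and $\|L\|_{op}\le1/2$. Put
$$M=(\beta^2\Pi+L^2)^{1/2},$$
where $\beta>0$ is chosen so that $\operatorname{tr}M=n$. Then $M$ is circulant, with unit diagonal and zero row sums. It commutes with $L$, and $M\pm L$ are positive semidefinite.

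Our configuration consists of the columns $x_i$ of $(M+L)^{1/2}$ and the columns $x_i'$ of $-(M-L)^{1/2}$. These are unit vectors in the range of $\Pi$, and
$$x_i\cdot x_j=(M+L)_{ij},\qquad x_i'\cdot x_j'=(M-L)_{ij},\qquad x_i\cdot x_j'=-\beta\,\Pi_{ij}.$$
When $L=0$ we have $\beta=\kappa$, and we recover $D$.

Put $\delta=\kappa-\beta$. If $\sigma_1,\ldots,\sigma_d$ are the eigenvalues of $L$ on the range of $\Pi$, then $\kappa$ is the mean of the numbers $\sqrt{\beta^2+\sigma_j^2}$. Hence $\kappa^2-\|L\|_{op}^2\le\beta^2\le\kappa^2$, and
$$\delta=\frac1d\sum_j\frac{\sigma_j^2}{\sqrt{\beta^2+\sigma_j^2}+\beta}=\frac{\|L\|^2}{2n}\big(1+O(\|L\|_{op}^2)\big).\tag{11}$$

For $i\ne j$ write $M_{ij}=-\alpha+m_{ij}$. The numbers $m_{ij}$ sum to zero. The matrix $M-\beta\Pi$ is positive semidefinite with diagonal entries $\delta d/n$, and it follows that $|m_{ij}|\le\delta$. Our configuration satisfies
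$$E(X)-E(D)=n\Big[f\Big(-1+\frac{\delta d}n\Big)-f(-1)\Big]+nd\Big[f\Big(\alpha-\frac\delta n\Big)-f(\alpha)\Big]+\frac12\sum_{i\ne j}\sum_\pm\Phi(m_{ij}\pm L_{ij}).\tag{12}$$

### 5.2 Proof of the Splitting Lemma

Let $r=\lfloor d/4\rfloor$. Let $L_0$ be the circulant matrix with entries $1$ at offsets $\pm1,\ldots,\pm r$, entries $-1$ at offsets $\pm(r+1),\ldots,\pm2r$, and zeros elsewhere.

For Statement 1, take $L=\epsilon L_0/\|L_0\|$. By (11), $\delta=\epsilon^2/(2n)+O(\epsilon^4)$. The odd powers of $L_{ij}$ cancel in (12), which therefore equals
$$-\frac{d\epsilon^2}{2n}\big(f'(\alpha)-f'(-1)\big)+\frac{B\epsilon^2}2+O(\epsilon^4)=\frac B2(1-\rho)\epsilon^2+O(\epsilon^4).$$

For Statement 2, take $L=(y/u)L_0$. Here $\lambda\to\infty$, and $F/B\to e^\theta$ by (2). Since $\|L\|_{op}\le y/\lambda\to0$, equation (11) gives
$$\delta=(1+o(1))\frac{dy^2}{2u^2}=o(1/u).$$
By §2.1, the three terms of (12), divided by $Bd^2/u^2$, tend to $0$, $-e^\theta y^2/2$ and $\cosh y-1$ respectively. ♠

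## 6 Endgame

### 6.1 Removing the Error Term

**Lemma 6.1.** *Fix $\rho_0\ge1$, and let $d$ be large in terms of $\rho_0$. Suppose $u$ is in the working range and $\rho\le\rho_0$. Then every competitor $X$ has a pairing which satisfies the hypotheses of the Rigidity Lemma, and*
$$\sum\omega_i^2\le25d\sum p^4,\qquad E(X)-E(D)\ge B\Big(\frac{u^2}{200}\sum p^4-(\rho-1)_+\sum p^2\Big).\tag{13}$$

**Proof:** Put $\eta=F/(B\lambda^2)$. We claim that $\eta=o(1)$ uniformly. If $\lambda\le\frac14\log d$, then (2) gives $F/B\le d^{-1/2}$. Otherwise $\lambda\to\infty$ while $F/B\le2\rho_0$.

Take the pairing from the Pairing Theorem, and let $Z=\sum p^2$. By Cauchy–Schwarz, $Z^2\le2d^2\sum p^4$. Since $X$ is a competitor and $\rho\le F/B$, the Energy Theorem gives $Z^2\le C\eta(Z+1)$. Hence $Z=o(1)$.

By (3) and (8),
$$\|W\|_{op}\le2\big(\max\omega_i+\sqrt Z\big)=o(1).$$
Also $\Omega^2\le n\sum\omega_i^2\le C$. So $\|W\|^2\le\|W\|_{op}\,\Omega=o(1)$, and the Rigidity Lemma applies. Together with Cauchy–Schwarz it gives the first inequality in (13).

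The last term in the Energy Theorem is now at most $C\eta Bu^2\sum p^4$ in size. This gives the second inequality. ♠

### 6.2 The Transition

**Proof of Theorems 1.1 and 1.2:** By §2.1, the stated conditions on $s$ and $k$ both say that $\rho\le1$, and this places $u$ in the working range. In that case (13) forces all $p_{ij}$ to vanish for any competitor. By the Rigidity Lemma, the competitor is $D$.

If $\rho>1$, then Statement 1 of the Splitting Lemma shows that $D$ is not a local minimizer. ♠

**Proof of Theorem 1.3:** By lower semicontinuity of the energy, any limit of minimizers as $s\to s_d$ is a minimizer at $s_d$. By the Main Theorem, it is $D$.

Suppose $1<\rho\le2$. Minimizing each summand in (13) shows that
$$E(X)-E(D)\ge-50\,ndB(\rho-1)^2/u^2$$
for every competitor. In the other direction, take $\epsilon^2$ to be a small multiple of $\rho-1$ in the Splitting Lemma. This gives a configuration with $E(X)-E(D)\le-c(\rho-1)^2$, where $c$ depends on $d$. Finally, $(\rho-1)/(s-s_d)$ has a positive limit at $s_d$. ♠

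### 6.3 The New Phase

**Proof of Theorem 1.4:** In this proof constants may depend on $\theta$. We have $\lambda\to\infty$, and both $\rho$ and $F/B$ tend to $e^\theta$. The number $y$ is the unique minimizer of $\phi$ on $[0,\infty)$.

Let $X$ be a minimizer. By (13) and Cauchy–Schwarz, $\sum p^4\le Cd^2/u^4$. Therefore
$$\|W\|^2\le n\sum\omega_i^2\le Cd^4/u^4=o(d^2/u^2).$$
Choose the ordered pair $i\ne j$ uniformly at random. We have just shown that $\mathbb E(up_{ij})^4\le C$ and $\mathbb E(uW_{ij})^2\to0$.

Define the random variable
$$\Xi=\frac{u^2}{2B}\big(\Psi(z_3)+\Psi(z_4)+4F\zeta^2\big).$$
By Lemma 3.3, $\Xi\ge-C$. Comparing (7) with Statement 2 of the Splitting Lemma gives
$$\frac{u^2}{4B}\,\mathbb E\big(h(t_1)+h(t_2)\big)+\mathbb E\,\Xi\le\phi(y)+o(1).\tag{14}$$

By Lemma 3.2, it follows that $u^2\,\mathbb E(t_+-\alpha)^2\le C/d$ for $t=t_1,t_2$. Since $u\alpha\to\infty$, both $uz_1$ and $uz_2$ tend to zero in probability. By (3), so does $u(z_3+z_4)$.

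We have $(z_3+z_4)/2\le z_3\le p_{ij}$. So every subsequence has a further subsequence along which $(uz_3,uz_4)$ converges in law to $(Y,-Y)$, for some random variable $Y\ge0$. By (1),
$$\frac{u^2}B\,\Psi(x/u)\to e^x-1-x-\frac{e^\theta x^2}2$$
locally uniformly in $x$. Hence $\Xi$ converges in law to $\phi(Y)$.

Fatou's lemma and (14) give $\mathbb E\,\phi(Y)\le\phi(y)$. This forces $Y=y$ almost surely. We conclude that
$$u\,(z_1,z_2,z_3,z_4)\to(0,0,y,-y)$$
in probability. Since $u=s/2$, this is the assertion of the theorem. ♠

**Remark:** The restriction $s\ge4d$ comes from Lemma 3.2 and is used again in Lemma 4.2. For small $\lambda$ the function $h$ takes negative values. Thus we have shown that $s_d$ is the last exponent at which $D$ wins, but we have not excluded other transitions below $4d$.
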